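# Threshold Strategies in an Intrusion Prevention Game: Short Proofs and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the main theorem of Hammar and Stadler on an optimal stopping game between an attacker and a defender. The theorem asserts that equilibria exist and that both players have threshold best responses. We prove the existence statement in full. We show that both threshold statements are false as written, so the theorem has no proof at full strength. We then state corrected versions and prove them with short contraction arguments that need neither total positivity nor stochastic orders.

## I. Introduction

A security strategy is easier to learn when a few thresholds describe it. Hammar and Stadler [1] use this idea to design a self-play algorithm for intrusion prevention. The algorithm rests on their Theorem 1, which is repeated in [2]. Part (A) of that theorem concerns equilibria, part (B) the defender's thresholds, and part (C) the attacker's thresholds. The proof in [1] obtains mixed equilibria from general existence theorems, (B) from an earlier multiple stopping theorem [3], and (C) from six lemmas.

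In this paper, we look for a simpler proof. This goal cannot be met for the theorem as stated, because (B) and (C) fail, even with the reward parameters used in [1].

Our contributions are threefold. First, we give a direct proof of (A). Second, we refute (B) and (C) with examples that can be checked by hand. Third, we prove corrected threshold statements under explicit additional assumptions. The defender's thresholds follow from one identity, and the attacker's thresholds for ending an intrusion follow from one invariant set.

## II. The Intrusion Prevention Use Case

An attacker chooses when to start an intrusion and when to end it. A defender, who sees only noisy alerts, chooses when to spend each of $L$ defensive actions. Such an action is rewarded during an intrusion and is costly otherwise. The last one ends the game. The attacker sees the state of the system and everything the defender has seen or done.

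## III. Formalizing the Use Case

We use the zero-sum game $\Gamma$ of [1] and write $r=R_{st}$, $c=-R_{cost}$, and $d=-R_{int}$. These three numbers are positive.

**States and actions.** The state is $s=1$ during an intrusion and $s=0$ before it. The defender has $l\in\{1,\dots,L\}$ stops left. Play begins at $t=1$ with $s=0$ and $l=L$. In each step, both players simultaneously choose stop ($S$) or continue ($C$).

**Transitions.** A defender stop lowers $l$ by one and ends the game if $l=1$. An attacker stop moves state $0$ to state $1$, and it ends the game in state $1$. If the attacker continues in state $1$, the intrusion is prevented and the game ends with probability $\phi_l$, where $\phi_1\ge\dots\ge\phi_L$.

**Rewards.** The defender's reward is:

| Situation | Defender plays $S$ | Defender plays $C$ |
|---|---|---|
| $s=0$ | $-c/l$ | $0$ |
| $s=1$, attacker plays $C$ | $r/l$ | $-d$ |
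| $s=1$, attacker plays $S$ | $0$ | $0$ |

The defender maximizes the expected total reward $J$, discounted by $\gamma\in[0,1)$. The attacker's payoff is $-J$.

**Observations.** After a transition to state $s$, the defender observes $o$ from a finite set with probability $f_s(o)$. The pair $(f_0,f_1)$ is totally positive of order 2 (TP2) if $f_0(o)f_1(o')\ge f_0(o')f_1(o)$ whenever $o<o'$.

**Strategies.** Let $b$ be the defender's belief that $s=1$; initially $b=0$. The defender stops with probability $\sigma_l(b)$. The attacker stops with probability $p_l(b)$ in state $0$ and $q_l(b)$ in state $1$. We call these strategies *stationary*. A *behavior* strategy may depend on the player's whole history.

**Belief update.** For $x,y\ge0$, define

$$M_{l,o}^{p,q}(x,y)=\Big((1-p)x\,f_0(o),\ \big(px+(1-q)(1-\phi_l)y\big)f_1(o)\Big). \tag{1}$$

Let $(x',y')=M_{l,o}^{p,q}(1-b,b)$. Unless the defender takes its last stop, the game goes on with observation $o$ with probability $x'+y'$. The next belief is $y'/(x'+y')$, where we set $0/0=1$.

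**Filters.** There are two ways to evaluate a change in the attacker's strategy.

- With the *adaptive filter*, Eq. 1 uses the strategy that the attacker actually plays. This is the literal definition in [1] and our default.
- With a *fixed filter*, the update $b'=F_l(b,o)$ stays the same whatever the attacker does. The attacker then faces a Markov decision process, as in the proof of (C) in [1].

We call a fixed filter *monotone* if $F_l=F$ is independent of $l$, is non-decreasing and right-continuous in $b$, and satisfies $F(1,o)=1$. Eq. 1 with constant $p,q,\phi$ gives a monotone filter. Indeed, for each $o$, either $x'\equiv0$, or $y'/x'$ is a non-decreasing affine function of $b/(1-b)$ for $b<1$.

## IV. Game-Theoretic Analysis

### A. The Statement of Hammar and Stadler

Consider the following deterministic rules, with all thresholds in $[0,1]$:

$$\text{the defender stops}\iff b\ge\alpha_l, \tag{2}$$

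$$\text{the attacker continues in state }0\iff\sigma_l(b)\ge\beta_{0,l}, \tag{3}$$

$$\text{the attacker stops in state }1\iff\sigma_l(b)\ge\beta_{1,l}. \tag{4}$$

Theorem 1 of [1] makes three claims.

- **Claim A.** $\Gamma$ has a mixed Nash equilibrium, and a pure one when $s=0\iff b=0$.
- **Claim B.** Under TP2, every attacker strategy admits a best response of the form in Eq. 2 with $\alpha_1\ge\dots\ge\alpha_L$.
- **Claim C.** If each $\sigma_l$ is non-decreasing and $\sigma_l(1)=1$, the attacker has a best response of the form in Eqs. 3–4.

### B. The Corrected Statement

**Theorem 1.** *For every $L\ge1$ and all $f_0,f_1$, the following holds.*

*(A) $\Gamma$ has a mixed Nash equilibrium in the class of stationary strategies, and it has one in the class of behavior strategies. If $s=0\iff b=0$ on every play, it has a pure Nash equilibrium.*

*(B) Suppose that $p_l(b)=p$, $q_l(b)=q$, and $\phi_l=\phi$ are constant. Then the defender has a best response of the form in Eq. 2 that is optimal from every $(l,b)$.*

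*(C) Fix a monotone filter, and suppose that each $\sigma_l$ is non-decreasing with $\sigma_l(1)=1$. Then the attacker has a best response with these properties:*

1. *For each $l$, the beliefs at which it stops in state $1$ form an interval containing $1$.*
2. *If all $\sigma_l$ are right-continuous and strictly increasing, it satisfies Eq. 4.*
3. *If $L=1$, it satisfies Eq. 3.*

*Proof.* See Appendices A–C. ∎

The smooth defender strategies used by the algorithm in [1] meet the condition on $\sigma_l$ in property 2.

**Theorem 2.** *Claim B is false for every $L\ge1$. Claim C is false both with a fixed filter and with the adaptive filter. Further, Theorem 1 becomes false if we add the ordering $\alpha_1\ge\dots\ge\alpha_L$ to (B), let $\phi_l$ vary in (B), or drop the condition $L=1$ in (C).*

*Proof.* See Examples 1–4 in Section V. ∎

### C. Standard Tools

Our proofs use four textbook facts.

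- **Invariance.** If a contraction of a Banach space maps a nonempty closed set into itself, its unique fixed point lies in that set.
- **Dynamic programming** [11]. Consider a discounted decision process with bounded rewards, finitely many actions, and finitely many successors of each state. Its value is the unique bounded solution of the Bellman equation. A strategy is optimal exactly when it uses maximizing actions wherever it arrives with positive probability.
- **Minimax** [12]. A continuous concave-convex function on a product of compact convex subsets of Euclidean spaces has a saddle point.
- **Kuhn's theorem** [13]. In a finite game with perfect recall, mixed and behavior strategies are outcome-equivalent.

Under given strategies, only finitely many beliefs can occur at each time, so no measurability questions arise.

Let $\mathcal H$ be the Banach space of continuous functions on $[0,\infty)^2$ that satisfy $V(\lambda x,\lambda y)=\lambda V(x,y)$ for $\lambda\ge0$, with norm $\max_b|V(1-b,b)|$. Define

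$$(PV)(x,y)=\gamma\sum_o V\big(M_{l,o}^{p,q}(x,y)\big),$$

where we suppress the dependence of $P$ on $l,p,q$. The coordinates in Eq. 1, summed over $o$, total at most $x+y$. Hence $\|PV\|\le\gamma\|V\|$.

Given value functions $V_1,\dots,V_L\in\mathcal H$ and $V_0=0$, the defender's values of stopping and continuing at $(x,y)=(1-b,b)$ are

$$Q_l^S=-\frac cl x+(1-q)\frac rl y+PV_{l-1},\qquad Q_l^C=-(1-q)d\,y+PV_l. \tag{5}$$

## V. Testing the Threshold Claims on Small Games

### A. Counterexamples to Claims B and C

Examples 1 and 2 use the parameters of [1]: $r=20$, $c=2$, $d=1$, $\gamma=0.99$, and $\phi_l=1/(2l)$. We take the TP2 pair $f_0=(\frac23,\frac13)$ and $f_1=(\frac13,\frac23)$.

**Example 1 (Claim B).** Let $L$ be arbitrary. For every $l$, set

$$p_l(0)=\tfrac12,\qquad p_l(b)=1\ \text{ for } b>0,\qquad q_l(b)=\mathbf 1\{b>\tfrac12\}.$$

At $t=2$, the belief is $\frac13$ or $\frac23$ with equal probability. If the game reaches $t=3$, the belief is $1$, and the attacker ends the game with reward $0$. The defender's action values at $t=2$ are therefore its immediate rewards:

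| Belief | $S$ | $C$ |
|---|---|---|
| $1/3$ | $16/(3l)$ | $-1/3$ |
| $2/3$ | $-2/(3l)$ | $0$ |

Every best response reaches $t=2$. This is automatic if $L>1$. If $L=1$, stopping at $t=1$ yields $-2$, while continuing yields $8\gamma/3$. Every best response thus stops at $\frac13$ and continues at $\frac23$ for the same $l$, which contradicts Eq. 2.

**Example 2 (Claim C).** Let $L=2$, $\sigma_2(b)=\mathbf 1\{b\ge\frac13\}$, and $\sigma_1(b)=\mathbf 1\{b=1\}$.

*Fixed filter.* Use Eq. 1 with $p=\frac12$ and $q=0$. The belief at $t=2$ is $\frac13$ or $\frac23$, and the belief never equals $1$. Hence the defender stops at $t=2$ and at no other time.

An undisturbed intrusion with $l=1$ is worth $u=1/(1-\gamma/2)<2$ to the attacker. Its options are as follows.

- Starting at $t=1$ yields at most $0$, since continuing at $t=2$ is worth at most $-10+u<0$.
- Starting at $t\ge2$ and never leaving yields $\gamma+\gamma^tu$. The first term comes from the false alarm.
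- Never starting yields $\gamma$.

The only optimal starting time is $t=2$. A best response therefore continues where $\sigma_2=0$ and starts where $\sigma_2=1$, which contradicts Eq. 3. The calculation is unchanged if $\phi_2=\phi_1=\frac12$, and the filter is then monotone. The condition $L=1$ in Theorem 1.C thus cannot be dropped.

*Adaptive filter.* Under a deterministic attacker strategy, the belief equals the state. The defender then stops exactly in state $1$, so every strategy of the form in Eqs. 3–4 earns at most $0$. The strategy with $p_2(0)=\frac12$, $p=0$ elsewhere, and $q\equiv1$ earns $\gamma/2>0$ from the false alarm at $t=2$.

### B. Limits of Theorem 1.B

**Example 3 (the thresholds need not be ordered).** Let $L=3$, $r=13$, $c=6$, $d=1$, $\gamma=\frac45$, $\phi=1$, $p=\frac34$, and $q=0$. Take the TP2 pair $f_0=(\frac12,\frac12)$ and $f_1=(0,1)$. The possible beliefs are $0$ and $\frac67$.

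By Eq. 1, $PV_l=v_lx$, where $v_l=\big(V_l(1,0)+V_l(1,6)\big)/10$. At belief $0$, continuing is worth $v_l$ and stopping is worth $z_l=v_{l-1}-6/l$. The Bellman equation becomes

$$10v_l=\max\{z_l,v_l\}+\max\{z_l+78/l,\ v_l-6\},\qquad v_0=0.$$

Its solution is

$$(z_1,v_1)=(-6,\,8),\qquad(z_2,v_2)=(5,\,4.9),\qquad(z_3,v_3)=(2.9,\,289/90).$$

Every best response therefore continues at $(l,b)=(3,0)$ and stops at $(3,\frac67)$. With positive probability it then reaches $(2,0)$, where it must stop. This forces $\alpha_2=0<\alpha_3$.

**Example 4 (varying $\phi_l$).** Let $L=2$, $r=3$, $c=9$, $d=1$, $\gamma=0.9$, $p=\frac19$, $q=0$, $\phi_1=1$, and $\phi_2=0$, with a single observation. We write all values as functions of $b$.

For $l=1$, the Bellman equation and its solution are

$$V_1(b)=\max\{12b-9,\ -b+0.9(1-b)V_1(\tfrac19)\}=\max\{12b-9,\ -\tfrac{1+b}{2}\}.$$

For $l=2$, the next belief is $b'=(1+8b)/9$, and

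$$Q_2^S(b)=6b-4.5+0.9V_1(b'),\qquad Q_2^C(b)=-b+0.9V_2(b').$$

The interval $[0.68,1]$ is mapped into itself. On it, $Q_2^S(b)=15.6b-11.4$ and

$$Q_2^S(b)-\big(-b+0.9Q_2^S(b')\big)=4.12b-2.7>0.$$

Hence $V_2=Q_2^S$ there, and $V_2(0.68)=-0.792$. Working backward along $0.595\mapsto0.64\mapsto0.68$ gives:

| Belief | $Q_2^S$ | $Q_2^C$ |
|---|---|---|
| $0.64$ | $-1.416$ | $-1.3528$ |
| $0.595$ | $-1.668$ | $-1.81252$ |

Stopping is strictly better at $0.595$ and strictly worse at $0.64$. No threshold rule is optimal from every belief.

### C. Discussion of the Examples

The examples show where the argument in [1] breaks. Its proof of Claim B applies a theorem for a hidden Markov chain with fixed transition probabilities. In Example 1, both the transitions and the rewards depend on the belief.

Its proof of Claim C relies on [1, Lemma 2], which includes the assertion that the attacker's value in state $1$ is non-decreasing in $l$. In Example 2 with the fixed filter, that value at $b=\frac13$ is $u>0$ for $l=1$ and $0$ for $l=2$.

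## VI. Related Work

### A. Threshold Structure in Multiple Stopping

The results closest to Theorem 1.B are those of Nakai [5], Krishnamurthy, Aprem, and Bhatt [4], and Hammar and Stadler [3]. From [4] we take the idea of studying $V_l-V_{l-1}$ together with a reward of the form $g-Pg$. Marginal values of stopping rights are also standard in option pricing [6]. Holding $x$ fixed in Eq. 1 amounts to working with posterior odds, a classical device in change detection [7]; see also [8].

Our proof differs from the approach of [3], [4] in two ways. First, it treats the advantage of stopping as the fixed point of its own contraction. Second, it leaves beliefs unnormalized, so observation distributions never have to be compared.

### B. Games with One-Sided Information

Theorem 1.A is not a new existence result. The stationary part adapts Shapley's contraction argument [9] and the convex value functions of Horák et al. [10]. The truncation argument is standard, and the pure equilibrium is the one constructed in [1].

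We know of no earlier counterexample to Claims B and C. A related threshold theorem in [14] concerns a different game, and we make no claim about it.

## VII. Conclusion and Future Work

The equilibrium claim of [1] holds, while its two threshold claims need correction. The corrected statements have short proofs that work for all observation distributions on a finite set. Our examples do not contradict the experiments in [1], but they show that a search over threshold strategies can miss every best response.

Theorem 1.B does not cover the experimental choice $\phi_l=1/(2l)$ when $L>1$. Theorem 1.C covers it only with a filter that is independent of $l$. We leave open which conditions give thresholds in the remaining cases.

## Appendix A: Proof of Theorem 1.A

**Stationary strategies.** Using Eq. 5, define an operator on $\mathcal H^L$ by

$$(TV)_l(x,y)=\min_{p,q\in[0,1]}\ \max_{\sigma\in[0,1]}\ \big[\sigma Q_l^S+(1-\sigma)Q_l^C\big]. \tag{6}$$

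It preserves homogeneity and, by compactness, continuity. It is a contraction because $\|P\|\le\gamma$.

It also preserves convexity. To see this, substitute $\xi=px$ and $\eta=(1-q)y$. Eq. 1 and the rewards become linear in $(x,y,\xi,\eta)$ on the convex set $\{0\le\xi\le x,\ 0\le\eta\le y\}$. If every $V_l$ is convex, the bracket in Eq. 6 is thus jointly convex in these variables. Maximizing over $\sigma$ and then minimizing over $(\xi,\eta)$ preserves convexity.

By invariance, the fixed point $V$ of $T$ is convex. At $(x,y)=(1-b,b)$, the bracket is then convex in $(p,q)$ and affine in $\sigma$, so it has a saddle point. Choosing one for each $(l,b)$ defines stationary strategies $\sigma^*$ and $(p^*,q^*)$.

Let $R_t$ be the reward at time $t$. Put $W_t=V_{l_t}(1-b_t,b_t)$, with $W_t=0$ once the game has ended. Under $\sigma^*$ and any stationary attacker strategy, the saddle inequality gives

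$$\mathbb E[R_t+\gamma W_{t+1}]\ge\mathbb E[W_t].$$

Multiplying by $\gamma^{t-1}$ and summing gives $J\ge V_L(1,0)$. Under $(p^*,q^*)$ and any defender strategy, the inequalities are reversed. The pair is therefore an equilibrium.

**Behavior strategies.** A behavior strategy assigns a stopping probability to each of countably many histories. Each strategy space is thus compact and metrizable in the product topology. The payoff $J_n$ of the first $n$ steps is continuous, and $J_n\to J$ uniformly.

By the minimax theorem and Kuhn's theorem, each $J_n$ has a saddle point. Passing to the limit in the saddle inequalities along a convergent subsequence gives a saddle point of $J$.

**Pure strategies.** Suppose that $s=0\iff b=0$ on every play. If the defender stops exactly when $b>0$, every reward is at least $0$. If the attacker continues in state $0$ and stops in state $1$, every reward is at most $0$. These two strategies form an equilibrium. ∎

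## Appendix B: Proof of Theorem 1.B

Here $P$ is the same operator for all $l$ and $b$. The optimal values are the solution in $\mathcal H^L$ of $V_l=\max\{Q_l^S,Q_l^C\}$. For $l\ge1$, put

$$D_l=Q_l^S-Q_l^C,\qquad g_l=-\frac cl x+(1-q)\Big(\frac rl+d\Big)y.$$

Also put $D_0=(1-q)d\,y$ and $Q_0^C=-D_0$. Since $Q_l^S=g_l+Q_{l-1}^C$, we have for all $l\ge1$

$$V_l=g_l+Q_{l-1}^C-\min\{D_l,0\},\qquad V_{l-1}=Q_{l-1}^C+\max\{D_{l-1},0\}.$$

Substituting these into $D_l=g_l-P(V_l-V_{l-1})$ gives

$$D_l=(g_l-Pg_l)+P\big(\min\{D_l,0\}+\max\{D_{l-1},0\}\big). \tag{7}$$

Let $\mathcal K\subset\mathcal H$ be the closed set of functions that are non-decreasing in $y$ for each fixed $x$. It is stable under sums and under $\min\{\cdot,0\}$ and $\max\{\cdot,0\}$. It is stable under $P$, because raising $y$ in Eq. 1 leaves the first coordinate unchanged and does not lower the second. It contains $D_0$. It also contains the linear function $g_l-Pg_l$, whose coefficient of $y$ is

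$$(1-q)(r/l+d)\big(1-\gamma(1-q)(1-\phi)\big)\ge0.$$

If $D_{l-1}\in\mathcal K$, Eq. 7 exhibits $D_l$ as the fixed point of a contraction that preserves $\mathcal K$. By induction, every $D_l$ lies in $\mathcal K$.

For $b<1$, the sign of $D_l(1-b,b)$ is that of $D_l\big(1,\frac b{1-b}\big)$, which is non-decreasing in $b$. For $b=1$, we have $D_l(0,1)\ge D_l(0,0)=0$. By continuity, the set of beliefs at which stopping is optimal is an interval $[\alpha_l,1]$. ∎

## Appendix C: Proof of Theorem 1.C

We work with bounded functions on $[0,1]$ in the supremum norm. Define

$$(K_sU)(b)=\gamma\sum_of_s(o)\,U(F(b,o)),\qquad E_l=(1-\phi_l)K_1.$$

These operators are positive and have norm at most $\gamma$. Since the filter is monotone, they preserve both non-increasing and non-decreasing functions.

**Ending an intrusion.** Let $U_l\ge0$ be the attacker's optimal value in state $1$, with $U_0=0$. Then $U_l$ is the fixed point of the contraction

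$$T_lU=\max\{0,\ (1-\sigma_l)G+\sigma_lH\},\qquad G=d+E_lU,\quad H=-r/l+E_lU_{l-1}. \tag{8}$$

We show by induction that $U_l$ is non-increasing and, for $l<L$, that

$$U_l\le d+E_{l+1}U_l. \tag{9}$$

Both statements hold for $l=0$. Assume them for $l-1$, and put $w=d+r/l$. Then $H$ is non-increasing and $H\ge U_{l-1}-w$. Consider the nonempty closed set

$$\mathcal U=\{U:\ U\text{ is non-increasing and }U\ge U_{l-1}-w\}.$$

For $U\in\mathcal U$, the function $G$ is non-increasing and

$$G\ge d+E_lU_{l-1}-w=H.$$

As $b$ grows, neither $G$ nor $H$ increases, and the weight $\sigma_l$ on the smaller of them does not decrease. Hence $T_lU$ is non-increasing. Also $T_lU\ge H\ge U_{l-1}-w$. Thus $T_l$ preserves $\mathcal U$, and $U_l\in\mathcal U$.

At the fixed point, $G\ge\max\{0,H\}$, so $U_l\le d+E_lU_l$. Eq. 9 follows because $U_l\ge0$ and $\phi_{l+1}\le\phi_l$. This completes the induction.

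Let the attacker stop in state $1$ exactly where $U_l=0$, and let it take a maximizing action in state $0$. This is a best response. Since $\sigma_l(1)=1$ and $F(1,o)=1$, Eq. 8 gives $U_l(1)=0$ by induction. The zero set of $U_l$ is therefore an interval containing $1$, which proves property 1.

If all $\sigma_l$ are right-continuous, then by induction on $l$ each $T_l$ preserves right-continuity and each $U_l$ is right-continuous. The zero set then has the form $[\theta_l,1]$. If $\sigma_l$ is also strictly increasing, Eq. 4 holds with $\beta_{1,l}=\sigma_l(\theta_l)$. This proves property 2.

**Starting an intrusion.** Let $L=1$ and $\sigma=\sigma_1$. In state $0$, the value $N$ of never starting and the optimal value $Y$ are the fixed points of two contractions:

$$N=\sigma c+(1-\sigma)K_0N,\qquad Y=\sigma c+(1-\sigma)\max\{K_0Y,\ K_1U_1\}.$$

The first right-hand side equals $c-(1-\sigma)(c-K_0N)$, so it preserves non-decreasing functions with values in $[0,c]$. Hence $N$ is non-decreasing. Since $U_1$ is non-increasing, we have at every belief

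$$K_1U_1\le K_0N+\delta,\qquad\text{where }\ \delta=\max\{0,\ K_1U_1(0)-K_0N(0)\}.$$

The second contraction therefore maps every function bounded above by $N+\delta$ to one bounded above by $N+(1-\sigma)\delta$. By invariance,

$$Y(0)\le N(0)+(1-\sigma(0))\delta.$$

If the last term is zero, never starting attains this bound, and we take $\beta_{0,1}=0$. Otherwise $\sigma(0)<1$, starting at $t=1$ attains the bound, and we take $\beta_{0,1}=1$. In both cases, Eq. 3 together with the above rule for state $1$ is a best response from the initial state. This proves property 3. ∎
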